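# R-POLITEX: Regret Bounds for Policy Iteration Without Feature Excitation

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret bound of POLITEX with linear features assumes that every policy excites every feature direction, so that no exploration is needed. We ask whether linearity of the action values of Boltzmann policies, the only policies POLITEX ever runs, is enough on its own. For uniformly mixing MDPs with unique optimal actions, we show that it is. We give a model-free, polynomial-time algorithm whose regret on a single trajectory is $\tilde{\mathcal O}(\mathrm{poly}(d,\kappa)\,T^{3/4})$, where $d$ is the number of features and $\kappa$ is the mixing time. It needs no excitation, resets, or linear transition model, and its regret does not depend on the action gap. The proof rests on a conservation law of the POLITEX update, which forces certain bounded entropy bonuses to have linear value functions as well. We also show how precise the linear fit must be. If $B$ is the condition number of the features and the gap is inverse polynomial, then error of order $1/B$ for logits of order $B$ is both sufficient and necessary, up to polynomial factors. With less precision, every algorithm can need exponentially many steps.

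## 1. Introduction

POLITEX (Abbasi-Yadkori et al., 2019a) was proposed as an efficient model-free algorithm for continuing reinforcement learning (RL) that relies on value function generalization alone. With linear features, its regret is $\tilde{\mathcal O}(T^{3/4})$ plus a term proportional to the approximation error. The bound, however, requires the stationary feature covariance of every policy to be well conditioned. This *excitation* condition excludes problems in which the learner has to search for informative states.

Known ways of removing the condition ask much more of the features. They assume linear transitions, closure under Bellman backups, or linear action values for all policies. POLITEX only runs stationary Boltzmann policies whose logits are linear in the features, and these form a $d$-parameter family. This leads to our question: *Is efficient exploration possible if only this family has linear action values?*

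We prove three results.

1. **Structure (Theorem 4.1).** Run POLITEX from an arbitrary linear function. Its soft Bellman residual changes only by a multiple of the cost, while its policy tends to an optimal one. When optimal actions are unique, this forces all such residuals into one space of dimension at most $d$. As a consequence, the Rényi entropy of any Boltzmann policy, used as a cost, has linear action-value differences.

2. **Regret (Theorem 5.1 and Corollary 5.2).** Using these entropies as bonuses gives a polynomial-time algorithm with the $T^{3/4}$ rate of POLITEX and no excitation assumption.

3. **A matching threshold (Theorem 6.1).** The algorithm needs accurate values for policies with logits as large as the condition number $B$ of the features. This requirement cannot be avoided. In particular, exploration can take exponential time even when every policy that POLITEX could produce in a given polynomial number of phases has exponentially small approximation error.

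The positive results do not cover ties between optimal actions with different features. We have not resolved that case. The polynomials are of high degree and have not been optimized.

### 1.1. Related work

**Continuing problems:** Hao et al. (2021), Wei et al. (2021) and Lazić et al. (2021) improve the rate of POLITEX but keep an excitation condition. Abbasi-Yadkori et al. (2019b) replace it with a known exploratory policy. Wei et al. (2021) dispense with it when the transitions are linear.

**Linear values for all policies:** Yin et al. (2022) give efficient algorithms that use resets. For episodic problems without resets, Weisz et al. (2023) obtain polynomial sample complexity, Mhammedi (2025) obtains oracle efficiency, and Ke et al. (2026) obtain polynomial time under deterministic dynamics. The closest precedent for Theorem 4.1 is the observation of Weisz et al. (2023) that such an MDP is linear if it has no states where all actions are nearly equivalent. Their proof modifies a policy state by state, which is impossible within the Boltzmann family.

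**Bellman completeness:** Completeness permits sample-efficient episodic learning (Zanette et al., 2020). Polynomial-time algorithms are known for a constant number of actions (Golowich & Moitra, 2024), for deterministic transitions (Mhammedi et al., 2026), and under a uniform coefficient bound (arXiv:2612.08768). We borrow from Golowich & Moitra the idea of building bonuses from functions whose backups are known to be linear.

**Smaller policy families:** Linearity of the optimal value function alone is insufficient (Weisz et al., 2021), even with a constant gap (Wang et al., 2021). Our lower bound uses their devices of nearly orthogonal actions and leaking transitions. Karimi & Tan (2025) prove computational hardness when policies and values use different features. Van der Laan & Kallus (2025) need only the regularized optimal values to be representable, but assume data with adequate coverage. We know of no earlier sample-efficient method under our assumptions that works without resets or coverage.

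**Similar algorithms:** Our exploration loop follows the policy-cover scheme of Agarwal et al. (2020). The reduction to expert prediction is due to Even-Dar et al. (2009). Lemma 4.2 is a version, with function approximation, of the central path property of natural policy gradient (Müller & Cayci, 2024).

## 2. Problem definition and background

### 2.1. Definitions and notation

For a function $f$ on a finite set, let $\mathrm{sp}(f)=\max f-\min f$. For a space of functions $\mathcal G$, let $\mathrm{dist}(f,\mathcal G)=\min_{g\in\mathcal G}\mathrm{sp}(f-g)$. We write $\|w\|$ for the Euclidean norm, $\|w\|_\Lambda^2=w^\top\Lambda w$, and $[n]=\{1,\dots,n\}$.

We use Auerbach's lemma: a finite-dimensional normed space has a basis of unit vectors in which each coordinate of a vector is bounded in absolute value by that vector's norm.

### 2.2. Problem definition

The MDP has a finite state space $\mathcal X$, actions $[A]$, costs $c(x,a)\in[0,1]$, and an unknown transition kernel $P$. The learner follows one trajectory. In state $x$ it sees features $\psi(x,a)\in\mathbb R^d$ with $\|\psi(x,a)\|\le1$, picks an action, and observes the cost and the next state.

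A stationary policy $\pi$ has a state transition matrix $P_\pi$ and a state-action transition matrix $H_\pi$.

**Assumption 1** ***(Uniform mixing)*** There is an integer $\kappa\geq 1$ such that, for every $\pi$, any two rows of $P_\pi^\kappa$ are within total variation distance $1/2$.

The mixing assumption of Abbasi-Yadkori et al. (2019a) implies this one. Let $\mu_\pi$ and $\lambda_\pi$ be the stationary distribution and average cost of $\pi$, and let $\lambda^*=\min_\pi\lambda_\pi$. A policy is *$\epsilon$-optimal* if $\lambda_\pi\le\lambda^*+\epsilon$. The regret is
$$\mathfrak R_T=\sum_{t=1}^T c(x_t,a_t)-T\lambda^*.$$

Let $\Psi$ be the feature matrix, and let $\mathcal F$ be the span of its columns and the constant function.

**Assumption 2** ***(Condition number)*** There is $B\ge1$ such that every $f\in\mathcal F$ equals $\Psi w$ plus a constant for some $w$ with $\|w\|\le B\,\mathrm{sp}(f)$.

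A finite $B$ always exists, and it says nothing about which states are easy to reach. For tabular features, $B=\sqrt d$ works. The learner knows $\kappa$ and $B$.

### 2.3. Value functions

For a cost function $g$, the action-value function $Q^g_\pi$ is determined up to a constant by requiring $(I-H_\pi)Q^g_\pi-g$ to be constant. We write $Q_\pi=Q_\pi^c$ and $Q(x,\pi)=\sum_a\pi(a|x)Q(x,a)$.

Set $K=2\kappa+1$. For $s\ge1$, Assumption 1 gives $\mathrm{sp}(H_\pi^sf)\le2^{-\lfloor(s-1)/\kappa\rfloor}\mathrm{sp}(f)$. Expanding $f$ as $\sum_{s\ge0} H_\pi^s(I-H_\pi)f$, modulo constants, gives
$$\mathrm{sp}(f)\le K\,\mathrm{sp}\big((I-H_\pi)f\big)\quad\text{for all }f,\pi.\tag{1}$$
In particular, $\mathrm{sp}(Q_\pi^g)\le K\,\mathrm{sp}(g)$.

The Boltzmann policy of $f$ is $\pi_f(a|x)\propto e^{-f(x,a)}$. Define the *approximation error at radius $R$* by
$$\varepsilon_0(R)=\sup\{\mathrm{dist}(Q_{\pi_f},\mathcal F):f\in\mathcal F,\ \mathrm{sp}(f)\le R\}.$$

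Having $\varepsilon_0(\infty)=0$ is weaker than having linear values for all policies. Take several machines, each a copy of a small MDP, that evolve independently except for a common random restart. Let the cost be their average cost, and let $\psi$ be the empirical distribution of their local state-action pairs. Boltzmann policies control the machines independently, so their values are additive and $\varepsilon_0(\infty)=0$. A policy that couples the machines generally has nonadditive values.

Let $Q^*$ solve the optimality equation $Q^*=c-\lambda^*+P\min_aQ^*(\cdot,a)$.

**Assumption 3** ***(Unique optimal actions)*** There are $\Delta\in(0,1]$ and actions $a^*(x)$ such that every pair $(x,a)$ satisfies either $\psi(x,a)=\psi(x,a^*(x))$ or $Q^*(x,a)\ge Q^*(x,a^*(x))+\Delta$.

The learner does not know $\Delta$. When $\varepsilon_0(\infty)=0$, its size plays no role.

## 3. The R-POLITEX algorithm

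The bonus is built from the order-two Rényi divergence between $\pi_f$ and the uniform policy:
$$D_f(x)=\log\Big(A\sum_a\pi_f(a|x)^2\Big)\in[0,\log A].$$

Let $\varphi(x,a)=\psi(x,a)-\psi(x,1)$. For a positive definite matrix $\Lambda$, let $u_\Lambda(x)=\max_a\|\varphi(x,a)\|_{\Lambda^{-1}}$, with maximizer $a_\Lambda(x)$. Call $x$ *known* if $u_\Lambda(x)\le1$. Define
$$s_\Lambda=\max(1,u_\Lambda),\qquad z_\Lambda(x)=\frac{\varphi(x,a_\Lambda(x))}{s_\Lambda(x)},\qquad \omega_\Lambda=\|z_\Lambda\|^2_{\Lambda^{-1}}=\min(1,u_\Lambda^2).$$
With $\alpha=2\sqrt d\log(10A)$ and $f_j=\alpha\Psi\Lambda^{-1/2}e_j$, the bonus is
$$b_\Lambda=\frac1{4d\alpha^2}\sum_{j=1}^d\big(D_{f_j}+D_{-f_j}\big).$$
It can be computed from the features of the current state.

Fix an accuracy $\epsilon$ with $1/\epsilon$ an integer. Let $M=\tilde{\mathcal O}(d\kappa)$ be the least integer with $M\ge1000$ and $M\ge1000\,d\kappa\log(MAB/\epsilon)$. Set
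$$E=\frac{M^{24}}{\epsilon^2},\qquad\eta=E^{-1/2},\qquad N=\frac{M^{30}}{\epsilon^3},\qquad p=\frac{\epsilon}{M^6},\qquad\xi=\frac{\epsilon^2}{B^2M^{14}}.$$

A list of policies $\pi_1,\dots,\pi_E$ defines a *sampler* $\mathcal D$. To draw a state from it, run the uniform policy for $M$ steps, choose $i\in[E]$ and $s\in\{0,\dots,M\}$ uniformly, and run $\pi_i$ for $s$ steps.

**Algorithm 1** POLITEX$(g)$, given a matrix $\Lambda$ and stored triples $(\mathcal D_k,\Lambda_k,n_k)$

> Set $\theta_1=0$. For $i=1,\dots,E$:
>
> 1. Let $\pi_i=\pi_{\Psi\theta_i}$.
> 2. For each stored $k$, repeat the following $n_k$ times.
>    - Draw $x$ from $\mathcal D_k$, and draw a uniform sign $\sigma$.
>    - Play $a_{\Lambda_k}(x)$ if $\sigma=1$ and action $1$ otherwise. Then follow $\pi_i$ for $M$ steps. Let $Y$ be the sum of $g$ over these $M+1$ steps.
>    - Record $z=z_{\Lambda_k}(x)$ and $y=2\sigma Y/s_{\Lambda_k}(x)$.
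> 3. Set $\widehat w_i=\Lambda^{-1}\sum zy$, summing over this phase's records, and set $\theta_{i+1}=\theta_i+\eta\widehat w_i$.
>
> Return $\pi_1,\dots,\pi_E$.

**Algorithm 2** R-POLITEX: POLITEX with Rényi bonuses

> Set $\Lambda=\xi I$, with no stored triples. For $k=1,2,\dots$:
>
> 1. Set $\Lambda_k=\Lambda$. Run POLITEX$(-b_\Lambda)$, and let $\mathcal D_k$ be the sampler of the returned policies.
> 2. Let $\widehat\Sigma_k$ be the average of $z_\Lambda z_\Lambda^\top$ over $N$ draws from $\mathcal D_k$. Let $\widehat p_k=\mathrm{tr}(\Lambda^{-1}\widehat\Sigma_k)$.
> 3. If $\widehat p_k<p$, leave the loop.
> 4. Set $n_k=\lceil1/\widehat p_k\rceil$, store $(\mathcal D_k,\Lambda_k,n_k)$, and add $n_k\widehat\Sigma_k$ to $\Lambda$.
>
> Run POLITEX$(c)$ and return one of its policies uniformly at random.

## 4. The values of entropy bonuses: General results

The error $\varepsilon_0$ concerns the true cost only, whereas Algorithm 2 also fits the values of bonuses. The next theorem justifies this.

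**Theorem 4.1.** *Let Assumptions 1 and 3 hold. Given $r\ge1$ and $\zeta\in(0,1]$, set*
$$\iota=\Big(\frac{\zeta}{600\,d\kappa^2(1+\log A)}\Big)^2,\qquad t=\frac{42\kappa\,(r+\log(A/\iota))}{\Delta}.$$
*If $\varepsilon_0(5\kappa t)\le\iota/t$, then for all $f,f'\in\mathcal F$ of span at most $r$,*
$$\mathrm{dist}\big(Q_{\pi_f}^{PD_{f'}},\mathcal F\big)\le\zeta.$$

The proof uses the soft minimum and the soft Bellman residual,
$$\mathrm{smin}(f)(x)=-\log\Big(\frac1A\sum_ae^{-f(x,a)}\Big),\qquad\rho(f)=f-P\,\mathrm{smin}(f).$$
By Jensen's inequality and Hoeffding's lemma, the function $q(\cdot,\pi_f)-\mathrm{smin}(f+q)+\mathrm{smin}(f)$ takes values in $[0,\mathrm{sp}(q)^2/8]$. Therefore
$$\mathrm{sp}\big(\rho(f+q)-\rho(f)-(I-H_{\pi_f})q\big)\le\mathrm{sp}(q)^2/8.\tag2$$
Also, $\rho(f+q)-\rho(f)=(I-H_{\bar\pi})q$ for the policy $\bar\pi=\int_0^1\pi_{f+sq}\,ds$. By (1),
$$\mathrm{sp}(q)\le K\,\mathrm{sp}\big(\rho(f+q)-\rho(f)\big).\tag3$$
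Finally, $D_f=2\,\mathrm{smin}(f)-\mathrm{smin}(2f)$, so
$$PD_f=\rho(2f)-2\rho(f).\tag4$$

**Lemma 4.2** (Conservation law)**.** *Under the conditions of Theorem 4.1, for every $f\in\mathcal F$ with $\mathrm{sp}(f)\le2r$ there is $f^+\in\mathcal F$ such that*
$$\mathrm{sp}\big(\rho(f^+)-\rho(f)-tc\big)\le3\iota.$$

*Proof.* Run an idealized POLITEX from $f_0=f$ for $n$ steps. That is, set $f_{i+1}=f_i+(t/n)q_i$, where $q_i\in\mathcal F$ is closest to $Q_{\pi_{f_i}}$.

By induction, $\mathrm{sp}(f_i)\le2r+(K+1)ti/n\le5\kappa t$. Hence $q_i$ has error at most $\iota/t$ and span at most $K+1$. It follows that $\mathrm{sp}((I-H_{\pi_{f_i}})q_i-c)\le2\iota/t$. Summing (2) over the steps gives
$$\mathrm{sp}\big(\rho(f_n)-\rho(f)-tc\big)\le2\iota+\frac{t^2(K+1)^2}{8n}.$$
Take $n$ large and $f^+=f_n$. □

*Proof of Theorem 4.1.* Let $H_*$ be the state-action transition matrix of the policy $a^*$, and let $\mathcal V=(I-H_*)\mathcal F$.

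*Step 1: all residuals are close to $\mathcal V$.* Let $f\in\mathcal F$ have span at most $2r$, so that $\mathrm{sp}(\rho(f))\le4r$. The soft minimum exceeds the minimum by between $0$ and $\log A$, so $\mathrm{sp}(\rho(tQ^*)-tc)\le\log A$. Lemma 4.2 and (3) give
$$\mathrm{sp}(f^+-tQ^*)\le K(4r+\log A+3)\le t\Delta/2.$$

Let $m(x)$ count the actions with the same features as $a^*(x)$. These actions have the same value of $f^+$. By Assumption 3, every other action has a value larger by at least $t\Delta/2$. Since $Ae^{-t\Delta/2}\le\iota$,
$$0\le f^+(x,a^*(x))+\log\frac A{m(x)}-\mathrm{smin}(f^+)(x)\le\iota.$$
Combining this with Lemma 4.2,
$$\mathrm{sp}\Big(\rho(f)+tc+P\log\frac Am-(I-H_*)f^+\Big)\le4\iota.$$
Subtract the same relation for $f=0$, where $\rho(0)=0$. We obtain
$$\mathrm{dist}(\rho(f),\mathcal V)\le8\iota\quad\text{for all }f\in\mathcal F\text{ with }\mathrm{sp}(f)\le2r.\tag5$$

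*Step 2: costs in $\mathcal V$ have nearly linear values.* Let $\pi=\pi_f$ with $\mathrm{sp}(f)\le r$. For $q\in\mathcal F$ of unit span, apply (5) to $f$ and $f+\sqrt\iota\,q$, and then use (2). This yields
$$\mathrm{dist}\big((I-H_\pi)q,\mathcal V\big)\le17\sqrt\iota.$$

Work modulo constants, where $\mathrm{sp}$ is a norm and $\dim\mathcal F\le d$. Choose an approximant in $\mathcal V$ for each member of an Auerbach basis of $\mathcal F$, and extend linearly. This gives a linear map $J:\mathcal F\to\mathcal V$ with
$$\mathrm{sp}\big((I-H_\pi)q-Jq\big)\le17d\sqrt\iota\,\mathrm{sp}(q)\le\frac{\mathrm{sp}(q)}{2K}.$$
By (1), $\mathrm{sp}(Jq)\ge\mathrm{sp}(q)/(2K)$, so $J$ is injective. Since $\dim\mathcal V\le\dim\mathcal F$, it is onto. Thus every $h\in\mathcal V$ admits $q\in\mathcal F$ with
$$\mathrm{sp}\big((I-H_\pi)q-h\big)\le34dK\sqrt\iota\,\mathrm{sp}(h).$$

*Step 3: the bonus.* By (4) and (5), some $h\in\mathcal V$ is within $24\iota$ of $PD_{f'}$. It has span at most $1+\log A$. For the corresponding $q$, (1) gives
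$$\mathrm{sp}\big(q-Q_\pi^{PD_{f'}}\big)\le K\big(34dK\sqrt\iota\,(1+\log A)+24\iota\big)\le\zeta.\qquad\square$$

## 5. The regret of R-POLITEX

**Theorem 5.1.** *Let Assumptions 1–3 hold, and suppose that*
$$\varepsilon_0(R)\le\frac1R\qquad\text{for}\qquad R=\frac{M^{55}}{\epsilon^7}\cdot\frac B\Delta.\tag6$$
*Then Algorithm 2 stops within $M^{34}/\epsilon^3$ steps and uses $\mathrm{poly}(A,M,1/\epsilon)$ arithmetic operations. With probability at least $1/2$, it returns an $\epsilon$-optimal policy.*

**Corollary 5.2.** *Under the same conditions, repeat Algorithm 2, evaluate the returned policies, and commit to the best one. With probability at least $1-\delta$,*
$$\mathfrak R_T=\mathcal O\Big(M^{34}\epsilon^{-3}\log^2(2/\delta)+\epsilon T+\kappa\sqrt{T\log(2/\delta)}\Big).$$
*In particular, if $\varepsilon_0(\infty)=0$, choosing $\epsilon=1/\lceil T^{1/4}\rceil$ gives*
$$\mathfrak R_T\le\mathrm{poly}\big(d,\kappa,\log(ABT/\delta)\big)\,T^{3/4}.$$

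We need two lemmas. The first says that the bonus measures uncertainty.

**Lemma 5.3.** *We have $0\le b_\Lambda\le\omega_\Lambda$. At every state that is not known, $b_\Lambda\ge M^{-2}$.*

*Proof.* Fix $x$, and let $S$ be the span of $f(x,\cdot)$. Hoeffding's lemma and Jensen's inequality give $D_f(x)\le S^2/2$. For $f=\pm f_j$ we have $S\le2\alpha u_\Lambda(x)$. Also $D_f\le\log A\le2\alpha^2$. This proves the upper bound.

If $u_\Lambda(x)>1$, some $f_j(x,\cdot)$ has span at least $\alpha/\sqrt d=2\log(10A)$. Split the actions at the midpoint of its range. One part has at most $A/2$ actions, and one of $\pi_{\pm f_j}$ gives that part probability at least $0.9$. By Cauchy–Schwarz, the corresponding divergence is at least $\log1.62>1/3$. Hence $b_\Lambda(x)\ge1/(12d\alpha^2)\ge M^{-2}$. □

**Number of rounds.** Each update at least doubles $\det\Lambda$, because $n_k\widehat p_k\ge1$. It adds at most $8/p$ to $\|\Lambda\|$. After $k\le M$ updates we therefore have $2^k\le(1+8M/(p\xi))^d$, which forces $k<M$. So there are at most $M$ rounds. Each draw and its rollout take at most $3M+1$ steps, and $n_k\le2/p$. The bounds on steps and operations follow.

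**Idealized samplers.** Let $\mu_0$ be the stationary distribution of the uniform policy. By the choice of $M$,
$$\delta_M:=K2^{-\lfloor M/\kappa\rfloor}\le(\epsilon/M)^{50}.$$
We may thus couple the run to one in which the state after each uniform segment is a fresh draw from $\mu_0$. The coupling fails with probability at most $1/M$. From now on, $\mathcal D_k$ denotes the resulting fixed distribution.

Let $\Sigma_k=\mathbf E_{\mathcal D_k}[z_{\Lambda_k}z_{\Lambda_k}^\top]$, $p_k=\mathbf E_{\mathcal D_k}[\omega_{\Lambda_k}]$, and $|w|=\max_{x,a}|\varphi(x,a)^\top w|$. Call round $k$ *accurate* if
$$p_k\le2\max(\widehat p_k,p)\quad\text{and}\quad\|(\widehat\Sigma_k-\Sigma_k)w\|_{\Lambda_k^{-1}}\le M^3\sqrt{p_k/N}\,|w|\ \text{ for all }w.\tag7$$

**Lemma 5.4.** *Assume the conditions of Theorem 5.1.*

*(a) Given the past, each round is accurate with probability at least $1-2/M^2$.*

*(b) Consider a call POLITEX$(g)$ with $g\in\{c,-b_\Lambda\}$ for which all stored rounds are accurate. Fix, before the call, a policy $\pi^*$ and a measure $\nu$ of mass at most one on the known states. With probability at least $1-1/M^2$,*
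$$\frac1E\sum_{i=1}^E\sum_x\nu(x)\big(Q^g_{\pi_i}(x,\pi_i)-Q^g_{\pi_i}(x,\pi^*)\big)\le\frac\epsilon{M^5}.$$

The proof, which is where Theorem 4.1 is used, is in Appendix A.

*Proof of Theorem 5.1.* Let $\pi^*$ be optimal, with stationary distribution $\mu^*$. In a given round, let $\mathcal U$ be the set of states that are not known. Run $\pi^*$ from $x_0\sim\mu_0$, and let $\tau$ be the minimum of $M$ and the hitting time of $\mathcal U$. For that round's call, apply Lemma 5.4(b) with
$$\nu(x)=\frac1M\,\mathbf E\sum_{s<\tau}\mathbb I\{x_s=x\}.$$
For the final call, apply it with $\mu^*$ restricted to the known states. With probability at least $1-5/M$, these conclusions hold, all rounds are accurate, and the coupling succeeds. We work on this event.

*The optimal policy rarely leaves the known states.* Consider the last round $k$, so that $p_k\le2p$. Write $b=b_\Lambda$, and define
$$W_i=\sum_{s=0}^MP_{\pi_i}^sb,\qquad v_i=\mathbf E_{\mu_0}[W_i].$$
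Then $W_i\ge b\ge0$. By Lemma 5.3 and the definition of the sampler,
$$\frac1E\sum_iv_i=(M+1)\,\mathbf E_{\mathcal D_k}[b]\le2(M+1)p.\tag8$$

Mixing gives $\mathrm{sp}(Q^b_{\pi_i}-b-PW_i)\le\delta_M$. It also gives
$$P_{\pi_i}W_i\le W_i+\max P_{\pi_i}^Mb\le W_i+v_i+\delta_M.$$
Therefore
$$Q^b_{\pi_i}(\cdot,\pi^*)-Q^b_{\pi_i}(\cdot,\pi_i)\ge P_{\pi^*}W_i-W_i-v_i-2\delta_M.$$

Sum this inequality along the trajectory of $\pi^*$ for $s<\tau$, and take expectations. The terms $P_{\pi^*}W_i-W_i$ telescope to $\mathbf E[W_i(x_\tau)]-v_i$. By Lemma 5.3,
$$\mathbf E[W_i(x_\tau)]\ge M^{-2}\,\mathbf P(x_M\in\mathcal U)\ge M^{-2}(\mu^*(\mathcal U)-\delta_M).$$
Now average over $i$, and use Lemma 5.4(b) with $g=-b$ together with (8):
$$M^{-2}(\mu^*(\mathcal U)-\delta_M)\le\frac\epsilon{M^4}+2(M+1)^2p+2M\delta_M.$$
Hence $\mu^*(\mathcal U)\le10\epsilon/M^2$.

*The final call.* The performance difference formula (Cao, 1999) states that
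$$\lambda_{\pi_i}-\lambda^*=\sum_x\mu^*(x)\big(Q_{\pi_i}(x,\pi_i)-Q_{\pi_i}(x,\pi^*)\big).$$
On average over $i$, known states contribute at most $\epsilon/M^5$. The other states contribute at most $K\mu^*(\mathcal U)$. The average suboptimality is thus at most $11\epsilon/M$. By Markov's inequality, the returned policy fails to be $\epsilon$-optimal with probability at most $11/M$. The total failure probability is at most $16/M<1/2$. □

Corollary 5.2 is proved in Appendix B.

## 6. A lower bound

The running time depends only on $\log B$, but condition (6) involves $B$ itself, in both the radius and the error. Both occurrences are necessary.

**Theorem 6.1.** *Let $n\ge8$ be an integer and let $G\ge1$. There is a finite family of MDPs, each with two feature maps, that satisfy Assumptions 1–3 with*
$$\kappa=n,\quad d=\mathcal O(n^5),\quad\log A=\mathcal O(n^2+n\log G),\quad\Delta=\frac1{100n},\quad B=n^5G,$$
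*and have the following properties.*

*(a) For the first feature map, $\varepsilon_0(G)\le2^{-n}/G$.*

*(b) For the second feature map, $\varepsilon_0(\infty)\le2/G$.*

*(c) Every member has $\lambda^*\le1-2\Delta$. For either feature map and any algorithm that takes at most $2^n$ steps, there is a member on which, with probability at least $0.99$, the algorithm pays cost $1$ at every step and returns a policy that is not $\Delta$-optimal.*

Thus the threshold for $R$ in (6) is $B$, up to factors polynomial in $d$, $\kappa$, $\log(AB)$, $1/\epsilon$ and $1/\Delta$. Two choices of $G$ are of particular interest.

**Polynomial $G$.** With its prescribed learning rate and bounded estimates, POLITEX produces logits of span at most $\sqrt{8E\log A}$ in $E$ phases. Given a polynomial $E$, choose a polynomial $G$ above this value. Then $d$, $\kappa$, $\log A$, $B$ and $1/\Delta$ are polynomial, and every policy POLITEX could generate has error at most $2^{-n}$. Nevertheless, learning takes exponentially many steps.

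**Exponential $G$.** With $G=2^n$, every Boltzmann policy has error at most $2^{1-n}$ and $\log B=\mathcal O(n)$, yet learning is again exponentially hard. By contrast, when all policies have nearly linear values, the episodic guarantee of Weisz et al. (2023) depends only logarithmically on the norms.

In the construction, a secret action carries the agent through $n$ levels, while every other action descends with probability at most $1/n$. The secret action alone would make the values nonlinear. To prevent this, we place the only reward in a *guard* state. Its features make a Boltzmann policy decline the reward whenever that policy favors a wrong action at any level. Such a policy has almost constant values outside the guard, and these are trivially linear. The proof is in Appendix C.

## 7. Discussion and future work

**What the Boltzmann family determines.** Linear values for a $d$-parameter family appear to say little about the dynamics. The family is, however, closed under the POLITEX update. Following that update from every starting point links each Boltzmann policy to the optimal one, and this yields enough structure to explore. Theorem 6.1 shows that the assumption must hold along these long runs, although the learner never executes them.

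**Limitations and future work.** With ties, runs from different starting points can end at different optimal policies, and Step 1 of the proof of Theorem 4.1 fails. Whether Assumption 3 can be dropped remains open. Our approximation error is uniform over states, whereas the original POLITEX analysis uses weighted errors. The lower bound uses exponentially many actions and requires features to be revealed only at visited states. We also leave open whether $\sqrt T$ regret is attainable under our assumptions.

## A. Proof of Lemma 5.4

**Part (a).** The estimate $\widehat p_k$ has mean $p_k$ and variance at most $p_k/N$. By Chebyshev's inequality, with probability at least $1-1/M^2$,
$$|\widehat p_k-p_k|\le M\sqrt{p_k/N}\le\tfrac12\sqrt{p\,p_k}.$$
This implies the first part of (7).

For the second part, note that $\widehat\Sigma_k-\Sigma_k$ vanishes on the kernel of the seminorm $|\cdot|$. Take an Auerbach basis $w_1,w_2,\dots$ of the quotient by this kernel. Each member satisfies $\mathbf E\|(\widehat\Sigma_k-\Sigma_k)w_j\|^2_{\Lambda_k^{-1}}\le p_k/N$. By Markov's inequality, the sum of these norms is at most $M^2d\sqrt{p_k/N}$ with probability at least $1-1/M^2$. Expanding $w$ in the basis finishes the proof.

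**Part (b).** Accurate stored rounds satisfy
$$n_k\le2/p,\qquad n_kp_k\le4,\qquad n_k\sqrt{p_k}\le3M^3/\sqrt\epsilon.\tag9$$
Also $\Lambda\succeq\Lambda_k$, and every label satisfies $|y|\le4M$.

*The targets are nearly linear.* Set $r=BM^{28}/\epsilon^3$ and $\zeta=\epsilon^2/M^{11}$. Deterministically, $\|\widehat w_i\|\le8M^2/(p\sqrt\xi)$. Hence $\mathrm{sp}(\Psi\theta_i)\le16BM^{27}/\epsilon^3\le r$. The functions $\pm f_j$ in the bonus have span at most $2\alpha/\sqrt\xi\le r$.

With these values, Theorem 4.1 has $1/\iota\le M^{26}/\epsilon^4$ and $t\le BM^{29}/(\epsilon^3\Delta)$. So $5\kappa t\le t/\iota\le R$, and (6) implies its hypothesis.

The bonus $b=b_\Lambda$ is a combination of divergences with total weight at most one. Therefore $Q_{\pi_i}^{Pb}$ is within $\zeta$ of $\mathcal F$. Moreover, $Q_{\pi_i}^b=b+Q_{\pi_i}^{Pb}$ up to a constant, and $b$ does not depend on the action. For $g=c$, (6) applies directly. In either case, Assumption 2 gives $w_i$ with
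$$|w_i|\le M,\qquad\|w_i\|\le BM,\qquad\big|Q^g_{\pi_i}(x,a)-Q^g_{\pi_i}(x,1)-\varphi(x,a)^\top w_i\big|\le\zeta.\tag{10}$$

*Bias and variance.* Truncating the rollout changes an action-value difference by at most $\delta_M\le\zeta$. Thus a record from sampler $k$ has $\mathbf E[y|x]=z^\top w_i+e_k(x)$ with $|e_k|\le2\zeta$. Let $\bar w_i$ be the mean of $\widehat w_i$ given the earlier phases. Then
$$\Lambda(\bar w_i-w_i)=-\xi w_i+\sum_kn_k(\Sigma_k-\widehat\Sigma_k)w_i+\sum_kn_k\mathbf E_{\mathcal D_k}[z\,e_k].$$
By (7), (9) and (10), the three terms have $\Lambda^{-1}$-norm at most $\epsilon/M^6$, $3\epsilon/M^7$ and $6\epsilon/M^7$, respectively. Writing $\gamma_i=\widehat w_i-\bar w_i$ and using independence of the records,
$$\|\bar w_i-w_i\|_\Lambda\le\frac{2\epsilon}{M^6},\qquad\mathbf E\|\gamma_i\|_\Lambda^2\le16M^2\sum_kn_kp_k\le64M^3.\tag{11}$$

*Expert prediction.* In each state, $\pi_i$ is the exponential weights forecaster for the losses $\ell_i(x,a)=\varphi(x,a)^\top\widehat w_i$. The standard analysis (Cesa-Bianchi & Lugosi, 2006, proof of Theorem 2.2) gives
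$$\sum_i\big(\ell_i(x,\pi_i)-\ell_i(x,\pi^*)\big)\le\frac{\log A}\eta+\frac\eta8\sum_i\mathrm{sp}(\ell_i(x,\cdot))^2.$$
At a known state, $\mathrm{sp}(\ell_i(x,\cdot))\le S_i:=2(M+1+\|\gamma_i\|_\Lambda)$. By (11), $\mathbf E[S_i^2]\le M^4$.

Let $h_i=\sum_x\nu(x)(\varphi(x,\pi_i)-\varphi(x,\pi^*))$. This vector is determined before phase $i$, and $\|h_i\|_{\Lambda^{-1}}\le2$. By (10) and (11), the quantity in the lemma is at most $2\zeta+4\epsilon/M^6+Z$, where
$$Z=\frac{\log A}{\eta E}+\frac\eta{8E}\sum_iS_i^2+\frac1E\Big|\sum_ih_i^\top\gamma_i\Big|.$$
The last sum is a martingale with second moment at most $256M^3E$. Hence $\mathbf E[Z]\le M^4/\sqrt E=\epsilon/M^8$. By Markov's inequality, $Z\le\epsilon/M^6$ with probability at least $1-1/M^2$. The total is then below $\epsilon/M^5$. □

## B. Proof of Corollary 5.2

Suppose a fixed policy $\pi$ is run for $\ell$ steps. By the Bellman equation, $\sum_t(c(x_t,a_t)-\lambda_\pi)$ is a martingale with increments bounded by $K$, plus a boundary term of size at most $K$. By Azuma's inequality, its absolute value is at most $K+K\sqrt{2\ell\log(2/\delta')}$ with probability at least $1-\delta'$.

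Run Algorithm 2 $\lceil\log_2(3/\delta)\rceil$ times. Theorem 5.1 holds from any initial state, so some output is $\epsilon$-optimal with probability at least $1-\delta/3$.

Next, run each output for $\mathcal O(K^2\epsilon^{-2}\log(2/\delta))$ steps. With probability at least $1-\delta/3$, all their average costs are estimated within $\epsilon$. The empirically best policy is then $3\epsilon$-optimal, and we follow it for the remaining time.

Charge regret $1$ to each step before this commitment, and apply the deviation bound with $\delta'=\delta/3$ to the rest. □

## C. Proof of Theorem 6.1

Notation introduced here is local to this appendix. We use rewards, with cost equal to one minus reward. We write Boltzmann policies with logits $+\psi^\top\theta$, which gives the same family.

### C.1. The construction

Choose a prime $q\in[2n^2,4n^2]$. Let $\mathcal C$ be the set of polynomials over $\mathbb F_q$ of degree at most $n$, so that $|\mathcal C|\ge n^n$. For $b\in\mathcal C$, let $v_b\in\mathbb R^{q^2}$ be $q^{-1/2}$ times the indicator of the graph of $b$. Add two labels $\circ$ and $\dagger$, with $v_\circ=\mathbf 1/(n\sqrt q)$ and $v_\dagger=0$. For distinct $b,b'\in\mathcal C$,
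$$\|v_b\|=1,\qquad0\le\langle v_b,v_{b'}\rangle\le\frac1{2n},\qquad\langle v_\circ,v_b\rangle=\frac1n.$$

Set
$$\beta=1-\frac2n,\qquad L=n+\log G,\qquad m=|\mathcal C|\,\lceil e^{(n+2)L}\rceil.$$
Let $\chi=0$ for the first feature map and $\chi=1/G$ for the second. A feature vector consists of one coordinate $e_0$ and $n$ blocks in $\mathbb R\times\mathbb R^{q^2}$. Unspecified entries are zero.

The family is indexed by a secret $u\in\mathcal C$. Every action restarts the process with probability $1/n$. The probabilities below are unconditional, and any remaining probability goes to an idle state $\bot$, whose features are zero. Unspecified rewards are zero.

**Menu states** $(j,S)$, for $j\in[n]$ and $S\subseteq\mathcal C$. The initial and restart state is $(1,\mathcal C)$. For each $b\in\mathcal C$ there is one *light* action, labeled $b$ if $b\in S$ and $\dagger$ otherwise. There are also $m$ *heavy* actions labeled $\circ$ and $m$ heavy actions labeled $\dagger$.

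An action with label $a$ has $(1,v_a)$ in block $j$. If it is heavy, $\chi e_0$ is added to its features. The transitions are as follows.

- A label $a\ne u$ moves with probability $\beta/n$ to $(j+1,S')$. Here $S'=\{b\in\mathcal C\setminus\{a\}:n\langle v_a,v_b\rangle\ge\omega\}$, with $\omega$ uniform on $(0,1]$. Note that $\mathbf P(u\in S')=n\langle v_a,v_u\rangle$.
- The label $u$ moves to $(j+1,\emptyset)$ with probability $\beta/n$, and to the state $y_{j+1}$ with probability $\beta$.

We identify $(n+1,S)$ with $y_{n+1}$ if $u\in S$, and with $\bot$ otherwise.

**Chain states** $y_j$, for $j\in[n]$. One action, *go*, has $(0,v_u-v_\circ)$ in block $j$. It moves to $y_{j+1}$ with probability $\beta(1-1/n)$. There are also $m$ *stop* actions, with features $\chi e_0$.

**The guard** $y_{n+1}$. One action, *cash*, has reward $1$ and features $e_0$. One action has zero features. For each $j\in[n]$ and $b\in\mathcal C$, there is an action with $(0,Gf_b)$ in block $j$, where
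$$f_b=v_b-n\langle v_b,v_u\rangle v_\circ,\qquad\text{so that}\qquad\langle f_b,v_u\rangle=0.$$

To obtain a common action set, let $A$ be the product of the three action counts above, and replicate the actions of each state equally. This does not change Boltzmann policies, and $\log A=\mathcal O(n^2+n\log G)$.

Finally, divide all features by $(2n+1)G$, so that their norms are at most one. This does not change $\mathcal F$, and we calculate with the unscaled features.

### C.2. Assumptions 1–3

Restarts give Assumption 1 with $\kappa=n$. For a policy, let $U(x,a)$ and $V(x)$ denote the expected reward before the next restart. Its action-value function for the cost is $-U$ up to a constant, and its average reward is $V(1,\mathcal C)/n$.

For Assumption 2, suppose $\mathrm{sp}(\Psi w)\le1$. Comparing with $\bot$ shows that the $e_0$ coordinate of $w$ and the scalar coordinate of each block have absolute value at most one. Let $z$ be the vector part of a block. Comparing actions within a full menu gives $|\langle v_b,z\rangle|\le1$ for all $b\in\mathcal C$.

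The vector $v_\circ$ is a multiple of the average of the $v_b$. So we may project $z$ onto their span without changing $\Psi w$. The values of a random polynomial in $\mathcal C$ are uniform and pairwise independent. Hence the average of $v_bv_b^\top$ has nonzero eigenvalues $1/q$ and $1/q^2$, and $\|z\|\le q$. It follows that $\|w\|\le2q\sqrt n$. After scaling, the condition number is at most $2q\sqrt n(2n+1)G\le n^5G$.

For Assumption 3, use stars for optimal values and put $h_j^*=V^*(y_j)$. Then
$$h_j^*=\big(\beta(1-1/n)\big)^{n+1-j}\ge(1-3/n)^n\ge1/50.$$
Backward induction on $j$ gives
$$U^*((j,S),a)=\frac\beta nV^*(j+1,\emptyset)+\beta h^*_{j+1}\langle v_a,v_u\rangle,\qquad V^*(j,S)=V^*(j,\emptyset)+\mathbb I\{u\in S\}h_j^*.$$
The optimal label is $u$ when it is offered, and $\circ$ otherwise. Its gap is at least $\beta h_{j+1}^*/(2n)\ge1/(100n)$. The actions *go* and *cash* have larger gaps. The optimal average reward is at least $1/(50n)=2\Delta$.

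### C.3. The approximation error

Fix a Boltzmann policy $\pi$ with parameter $\theta$. Let $s$ be its $e_0$ coordinate, and let $z_j$ be the vector part of its block $j$. For part (a) we may assume $s\le G$, since the logits have span at most $G$. Let $h_j=V(y_j)$, so that
$$h_j=\pi(\text{go}|y_j)\,\beta(1-1/n)\,h_{j+1},\qquad h_{n+1}=\pi(\text{cash}|y_{n+1}).$$

Let $I_j(S)$ be the mean of $\langle v_a,v_u\rangle$ when $a$ is the label chosen by $\pi$ at $(j,S)$. We claim that
$$h_{j+1}\,\Big|I_j(S)-I_j(\emptyset)-\mathbb I\{u\in S\}\,\pi(\text{go}|y_j)\,(1-1/n)\Big|\le4e^{-L}.\tag{12}$$

If $h_{n+1}\le e^{-L}$, this is immediate, because $h_{j+1}\le h_{n+1}$. Otherwise, every logit at the guard is at most $s+L$. For either feature map, $(s+L)/G\le\chi s+2L$. Hence
$$0\le\chi s+2L,\qquad\langle f_b,z_j\rangle\le\chi s+2L\quad\text{for all }b\in\mathcal C.\tag{13}$$

Write $x=\langle v_u,z_j\rangle$ and $x_\circ=\langle v_\circ,z_j\rangle$. Ignoring the factor common to all actions in a menu, the heavy actions have total weight $Z=me^{\chi s}(1+e^{x_\circ})$.

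By (13), every light action other than $u$ has logit at most $\chi s+2L+\max(0,x_\circ)$. Their total weight is thus at most $|\mathcal C|e^{2L}Z/m\le e^{-L}Z$. Deleting them changes each $I_j(S)$ by at most $e^{-L}$. After this deletion,
$$I_j(S)-I_j(\emptyset)=\mathbb I\{u\in S\}\,p_u\Big(1-\frac{p_\circ}n\Big),\qquad p_u=\frac{e^x}{e^x+Z},\qquad p_\circ=\frac{e^{x_\circ}}{1+e^{x_\circ}}.$$
For comparison,
$$\pi(\text{go}|y_j)=\frac{e^x}{e^x+me^{\chi s+x_\circ}}\ge p_u.$$

There are two cases.

- If $x_\circ>L$, then $\pi(\text{go}|y_j)-p_u\le e^{-L}$ and $1-p_\circ\le e^{-L}$.
- If $x_\circ\le L$, then (13) with $b=u$ gives $x\le\chi s+2L+nx_\circ$. Thus $p_u\le\pi(\text{go}|y_j)\le e^{(n+1)L}/m\le e^{-L}$.

In both cases (12) follows.

Now define
$$\delta_j=\max_S\big|V(j,S)-V(j,\emptyset)-\mathbb I\{u\in S\}h_j\big|,$$
so that $\delta_{n+1}=0$. The transition rules give, for every label $a$,
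$$\Big|U((j,S),a)-\frac\beta nV(j+1,\emptyset)-\beta h_{j+1}\langle v_a,v_u\rangle\Big|\le\frac{\delta_{j+1}}n.\tag{14}$$
For $a=u$ the left side is zero. Averaging (14) over $\pi$ and applying (12) gives $\delta_j\le2\delta_{j+1}/n+4e^{-L}$. Hence $\delta_j\le6e^{-L}$ for all $j$.

Let $w$ have $e_0$ coordinate $1$ and block $j$ equal to
$$\Big(\frac\beta nV(j+1,\emptyset),\ \beta h_{j+1}v_u\Big).$$
Then $\Psi w=U$ at $\bot$, at the guard, and for *go*. The error for *stop* is $\chi$. At menu states the error is at most $e^{-L}$ by (14), apart from an extra $+\chi$ on heavy actions. Therefore
$$\mathrm{sp}(\Psi w-U)\le2e^{-L}+\chi\le2^{-n}/G+\chi,$$
which proves (a) and (b).

### C.4. Hardness of learning

Say that the learner *breaks through* if it plays the label $u$ or descends from level $n$. Until then it sees only menu states and $\bot$, and earns no reward. Its observations can be coupled with those of a null process in which every label follows the rule for $a\ne u$. The null process and its features do not depend on $u$.

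Draw $u$ uniformly. In the null process, each step plays $u$ with probability at most $1/|\mathcal C|\le n^{-n}$. Each visit to the initial state leads to a descent from level $n$ with probability at most $n^{-n}$. So a breakthrough occurs within $2^n$ steps with probability at most $2^{n+1}n^{-n}$.

Now extend the null process by running the returned policy for $n$ steps from the initial state. Let $Y$ be the probability of a breakthrough in this extension, given $u$ and the policy. The same argument gives $\mathbf E[Y]\le2n^{1-n}$.

Earning a reward before a restart requires a breakthrough in the first $n$ steps. The policy's average reward is therefore at most $Y/n$. To be $\Delta$-optimal it must have $Y\ge1/100$, which has probability at most $200n^{1-n}$.

For $n\ge8$, we have $2^{n+1}n^{-n}+200n^{1-n}<0.01$. This bound holds on average over $u$, and hence for some $u$. This proves (c). □
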